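# On Optimal Elimination Times for Bandit Fixed-Confidence Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Elimination algorithms for bandit identification discard wrong answers one at a time, but optimality theory for structured bandits concerns only the last of these events. We study all of them at once, in Gaussian linear bandits. Let $T_m\log(1/\delta)$ be the instance-dependent lower bound on the time needed to leave at most $m$ wrong answers. We show that (1) a single algorithm can meet these bounds for all $m$ up to a factor $e$, and no smaller factor is possible; (2) the optimal pairs formed by the factor lost on the stopping time and the factor lost on all elimination times are exactly $((e^r-1)/r,\ e^r/r)$ for $r\in(0,1]$, so that every asymptotically optimal algorithm eliminates arbitrarily late on some instances; (3) if a constant times $m$ survivors are allowed, the factor $e$ is approached by a deterministic, fully adaptive rule that computes one closest alternative per active answer and round. The guarantee for this rule is non-asymptotic and has no gap-dependent burn-in.

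## 1 Introduction

In fixed-confidence bandit identification, an algorithm samples $K$ arms in order to answer a query about their distributions with error probability at most $\delta$. The standard example is best arm identification (BAI). Two families of methods are common. Adaptive algorithms [2, 3, 4] aim at the sampling proportions of a lower bound, and their stopping time is optimal as $\delta\to0$. Elimination algorithms [5, 6] discard answers along the way, which delivers partial conclusions early and makes later rounds cheaper.

Tirinzoni and Degenne [1] connected the two families. They split the set of alternatives into pieces, added piece elimination to adaptive algorithms, and bounded the time at which each piece disappears. Their sampling rules still aim at the stopping time, and they left open the design of adaptive algorithms tailored for elimination. Behind this problem lie two questions. How early can wrong answers be discarded? Can one algorithm be close to this limit throughout its run, and also stop at the optimal time?

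Existing results address special cases. Lin et al. [7] refine the lower-order terms of the stopping time under elimination. Kano et al. [8] and Xing and Fellouris [9] study the times of successive discoveries when each sample informs a single question. Leaving $m$ candidates, for one $m$ fixed in advance, is a problem with multiple correct answers [10]. With structure, however, the best allocations for different values of $m$ conflict, and we know of no guarantee that holds for all $m$ together.

We answer both questions for Gaussian linear bandits and arbitrary convex pieces.

1. We prove a lower bound on the whole sequence of elimination times (Theorem 2.1).
2. We design *paced elimination*, an efficient sampling rule that matches this bound for all $m$ at once, up to a factor arbitrarily close to $e$ in time and a constant factor in the number of survivors (Theorem 3.1).
3. We determine the exact trade-off between elimination times and sample complexity (Theorem 4.1). In particular, $e$ is optimal, and asymptotic optimality is incompatible with any constant factor.

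Several ideas come from elsewhere. The constant $e$ is the ratio of randomized online bidding [11]. Representing a bidding strategy by a profile that solves a delay equation is an idea from work on bidding with predictions [12, 13], and we claim no novelty for the one-dimensional Lemma C.1. Related objectives appear in bicriteria scheduling [14] and min-sum set cover [15]. Our rule combines optimistic gains [3, 4], multiplicative weights for covering [16], capped weights [17] and virtual queues [18]. What is new is the reduction, in both directions, between elimination and bidding, and a rule that realizes it without randomization, subset enumeration or knowledge of the instance.

### 1.1 Bandit fixed-confidence elimination

The arms have known features $\phi_1,\dots,\phi_K$ spanning $\mathbb R^d$. At time $t$, the algorithm picks $k_t$ and observes $\phi_{k_t}^\top\theta$ plus independent $\mathcal N(0,1)$ noise, where $\theta\in\mathbb R^d$ is unknown. For $N\in\mathbb R_+^K$, let $|N|=\sum_kN^k$ and $V_N=\sum_kN^k\phi_k\phi_k^\top$. We write $N_t$ for the vector of pull counts, $V_t=V_{N_t}$, $\hat\theta_t$ for the least-squares estimator, and $\ell=\log(1/\delta)$.

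We are given $P$ nonempty closed convex *pieces* $(\Lambda_p)_{p\in\mathcal P}$, not necessarily distinct. An algorithm consists of a possibly randomized sampling rule and, for each piece, a stopping time $\tau_p$ at which that piece is eliminated.

**Definition 1.1 ($\delta$-correct algorithm).** An algorithm is $\delta$-correct if $\mathbb P_\lambda(\tau_p<\infty)\le\delta$ for all $p\in\mathcal P$ and $\lambda\in\Lambda_p$.

Our lower bounds need only this property. Our algorithms satisfy a stronger one: with probability at least $1-\delta$, no piece containing $\theta$ is ever eliminated.

Let $\mathcal P_t=\{p:\tau_p>t\}$ be the *active* pieces and $\mathcal W=\{p:\theta\notin\Lambda_p\}$ the *wrong* ones. We study
$$n_t=|\mathcal P_t\cap\mathcal W|,\qquad \sigma_x=\inf\{t:n_t\le x\}.$$
The information that $N$ brings against piece $p$ is $H_p(N,\theta)=\inf_{\lambda\in\Lambda_p}\frac12\|\theta-\lambda\|_{V_N}^2$. For integers $0\le m<|\mathcal W|$, define
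$$T_m=\min\{|N| : H_p(N,\theta)\ge1\text{ for all but at most }m\text{ pieces }p\in\mathcal W\}.\tag{1}$$
The minimum is positive and finite. It is attained because $H_p(\cdot,\theta)$ is upper semicontinuous.

**Example: BAI in Gaussian linear bandits.** Take one piece per arm, $\Lambda_j=\{\lambda:\phi_j^\top\lambda\ge\phi_k^\top\lambda\ \forall k\}$, and suppose the best arm is unique. Then $n_t$ counts the surviving suboptimal arms, the best arm is identified by time $\sigma_0$, and $T_0$ is the characteristic time of [2]. For thresholding bandits, one can use the $K$ hyperplanes $\{\lambda:\phi_k^\top\lambda=0\}$.

### 1.2 Log-likelihood ratio elimination rules

Fix a *base list* of $J$ arms, with count vector $N^\circ$, such that $\phi_k\phi_k^\top\preceq V^\circ:=V_{N^\circ}$ for all $k$. One can list every arm once, or a basis of maximal volume $d$ times, so $J\le\min\{K,d^2\}$ is possible.

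Suppose the algorithm first plays this list $\kappa\ge3$ times. Let $t_\circ=\kappa J$ and $\beta_{t,\delta}=(1+1/\kappa)(\log(1/\delta)+d\log t)$. The self-normalized bound of [19] gives (see Appendix B.1)
$$\mathbb P_\theta\big(\exists t\ge t_\circ:\tfrac12\|\hat\theta_t-\theta\|_{V_t}^2\ge\beta_{t,\delta}\big)\le\delta.\tag{2}$$
As in [1], we eliminate $p$ at the first $t\ge t_\circ$ at which its log-likelihood ratio satisfies
$$H_p(N_t,\hat\theta_t)\ge\beta_{t,\delta}.\tag{3}$$
By (2), this test is $\delta$-correct in the strong sense for any subsequent sampling rule. It computes the closest alternative $\hat\lambda_{p,t}$, the projection of $\hat\theta_t$ on $\Lambda_p$ for the norm $\|\cdot\|_{V_t}$.

## 2 Lower bounds on elimination times

We first show that, with high probability, no piece is eliminated before about $\ell$ units of information have been collected against it.

**Theorem 2.1 (Lower bound).** Consider a $\delta$-correct algorithm, an integer $t\ge1$ and $\alpha\in(0,1)$. Let
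$$z=\log(2P/\alpha)+d\log(1+2\sqrt{t\ell}),\qquad \underline B=(\sqrt\ell-\sqrt z-1)_+^2.$$
With $\mathbb P_\theta$-probability at least $1-\alpha$, every piece with $\tau_p\le t$ satisfies $H_p(N_{\tau_p}+N^\circ,\theta)\ge\underline B$. On that event, $\sigma_m\ge\min\{t,\ T_m\underline B-J\}$ for all $m$.

The proof is in Appendix A. Taking $t=\lceil\ell^2\rceil$ and $\alpha=1/\ell$ gives $\liminf_{\delta\to0}\mathbb E_\theta[\sigma_m]/\ell\ge T_m$. We measure algorithms against all these bounds together.

**Definition 2.2.** A family of $\delta$-correct algorithms has *delay* $c$ with *slack* $\gamma\ge1$ at $\theta$ if
$$\limsup_{\delta\to0}\mathbb E_\theta[\sigma_{\gamma m}]/\ell\le c\,T_m\quad\text{for all }0\le m<|\mathcal W|.$$
It has *ratio* $a$ at $\theta$ if $\limsup_{\delta\to0}\mathbb E_\theta[\sigma_0]/\ell\le a\,T_0$.

Ratio 1 is the usual asymptotic optimality. The slack has no effect at $m=0$, so delay $c$ implies ratio $c$.

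### 2.1 An example

Let the arms be the canonical basis of $\mathbb R^2$ and let $\theta=0$. There are $n\ge3$ easy pieces, each equal to $\{(\sqrt{2n},\sqrt2)\}$, and one hard piece $\{(0,\sqrt2)\}$. The information is $nN^1+N^2$ against an easy piece and $N^2$ against the hard one. Hence $T_0=1$ and $T_1=1/n$.

By Theorem 2.1, arm 2 must be pulled $(1-o(1))\ell$ times. An algorithm with ratio 1 therefore pulls arm 1 only $o(\ell)$ times in expectation before $\sigma_0$. By the same theorem, it keeps *every* piece until time $(1-o(1))\ell$ with high probability, whatever its elimination rule. Its elimination times sum to about $(n+1)\ell$. The rule of the next section brings this sum below $(16+o(1))\ell$ for every $n$.

## 3 A sampling rule tailored for elimination

We ask each active piece to collect information at a prescribed pace. A piece that is ahead of the pace builds up credit, and its weight decreases exponentially. A piece that falls behind builds up no debt, so its weight never exceeds one. This cap prevents a few hard pieces from taking over the sampling. The pace slows down over time, so that harder and harder sets of pieces become able to follow it.

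Fix $\varepsilon\in(0,1/10]$. Let $\nu\ge1$ be a known upper bound on the number of pieces containing $\theta$. One can take $\nu=1$ in BAI with a unique best arm and in thresholding with nonzero means, and $\nu=P$ in general. Set
$$\eta=\frac{\log(eP)}{\varepsilon^2},\qquad \kappa=\Big\lceil\frac{2\eta}{\varepsilon}\Big\rceil,\qquad B_t=\Big((1+\varepsilon)\sqrt\ell+13d\sqrt{\nu/\varepsilon}\,\big(\log t+2/\varepsilon\big)\Big)^2.$$
The default pace is $h_t=\log\frac t{t-1}$.

**Algorithm 1 (Paced elimination).** Play the base list $\kappa$ times, apply test (3), and set $Q_{p,t_\circ}=0$ for all $p$. Then, for $t>t_\circ$:

1. For $p\in\mathcal P_{t-1}$ and $k\in[K]$, form the optimistic gain
$$g_{p,t}^k=\tfrac12\Big(|\phi_k^\top(\hat\theta_{t-1}-\hat\lambda_{p,t-1})|+4\sqrt{d\log t}\,\|\phi_k\|_{V_{t-1}^{-1}}\Big)^2.$$
2. Pull $k_t\in\arg\max_k\sum_{p\in\mathcal P_{t-1}}\exp(-\eta Q_{p,t-1}/B_{t-1})\,g_{p,t}^k$.
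3. For $p\in\mathcal P_{t-1}$, update the credit $Q_{p,t}=\max\{0,\ Q_{p,t-1}+g_{p,t}^{k_t}-h_tB_t\}$.
4. Apply test (3) to the pieces of $\mathcal P_{t-1}$.

The sampling rule reuses the projections computed by the test. It never solves (1).

### 3.1 Properties

For $t\ge t_\circ$, let $E_t$ be the event that $\frac12\|\hat\theta_s-\theta\|_{V_s}^2\le4d\log t$ for all $t_\circ\le s\le t$. By (2), $\mathbb P_\theta(E_t)\ge1-1/t^2$.

**Theorem 3.1 (All elimination times).** Take any $L>1/(1-9\varepsilon)$ and let
$$c=e^{L+7\varepsilon},\qquad \gamma=\frac1{1-9\varepsilon-1/L}.$$
For every $\delta$, $\theta$ and $t$, on the event $E_t$, Algorithm 1 satisfies $n_t\le\gamma m$ for all $m$ such that
$$t\ge c\max\{T_mB_t,\ t_\circ,\ c\}.\tag{4}$$
Moreover $\mathbb E_\theta[\sigma_{\gamma m}]\le\bar t_m+1$, where $\bar t_m$ is the first integer satisfying (4). In particular, the algorithm has delay $c$ with slack $\gamma$.

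All proofs for this section are in Appendix B. The algorithm depends neither on $m$ nor on $L$. Every delay $c>e$ can be obtained, with a slack that depends only on $c$. For example, $\varepsilon=0.01$ and $L=2$ give $c<8$ and $\gamma<5/2$.

The parameter $\theta$ enters (4) only through $T_m$, and $t_\circ=O(J\varepsilon^{-3}\log(eP))$. The levels $B_t$ and $\underline B$ agree up to a factor $1+O(\varepsilon)$ once $\ell$ is large compared to $\nu d^2\log^2t+\log(P/\alpha)$, with constants depending only on $\varepsilon$. The comparison with Theorem 2.1 is therefore uniform in the gaps.

The computational cost in [1] is the number of projections. For the wrong pieces, it is governed by $\sum_{p\in\mathcal W}\tau_p=\sum_j\sigma_j$. With the numerical values above, $\sigma_j\le\sigma_{\gamma\lfloor j/3\rfloor}$. Hence this sum is asymptotically within a factor 24 of that of any $\delta$-correct algorithm, on every instance.

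In [1], each answer has its own pieces. This is what makes Top-$m$ identification tractable, and our guarantee extends to it.

**Proposition 3.2 (Selective version).** Let $i^\star:\mathbb R^d\to\mathcal I$ take finitely many values, and attach a family of pieces $\mathcal P(i)$ to each $i\in\mathcal I$. Let $c,\gamma$ be as in Theorem 3.1. There is an algorithm that is $\delta$-correct for all these families, updates at most one family per round, and has delay $c$ with slack $\gamma$ for $\mathcal P(i^\star(\theta))$ at every $\theta$ around which $i^\star$ is constant.

The slack disappears when the targets are nested.

**Corollary 3.3.** For every $c>e$, there is a $\delta$-correct BAI algorithm with the following property. On each instance with distinct means, and for all $j<K$ at once, the expected time to eliminate the $j$ worst arms is at most
$$(c+o(1))\,\ell\,\min\{|N|:H_p(N,\theta)\ge1\text{ for these }j\text{ arms }p\}.$$

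By Theorem 2.1, this is within a factor $c$ of what an algorithm designed for a single $j$ could achieve.

## 4 Elimination times versus sample complexity

We now determine which pairs of ratio and delay can be guaranteed. For $c\ge e$, let $r\in(0,1]$ be the solution of $e^r/r=c$, and set
$$a^\star(c)=\frac{e^r-1}{r}.$$

**Theorem 4.1 (Exact trade-off).** Let $a,c>0$.

1. If $c\ge e$ and $a\ge a^\star(c)$, then for any arms and pieces, some family of $\delta$-correct algorithms has ratio $a$ and delay $c$ with slack 1 at every $\theta$.
2. Otherwise, for every $\gamma\ge1$, there is a linear BAI instance at which no family of $\delta$-correct algorithms has ratio $a$ and delay $c$ with slack $\gamma$.
3. Let $c\ge e$ and $\xi>0$. A variant of Algorithm 1, whose pace is set from an estimate of $T_0$, has ratio $(1+\xi)a^\star(c)$ and delay $(1+\xi)c$ at every $\theta$, with a slack depending only on $c$ and $\xi$.

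The proof is in Appendix C. The algorithm of part 1 is randomized and solves (1) for every $m$, which involves a search over subsets of pieces. The algorithm of part 3 only solves the convex program defining $T_0$, and does so once.

The smallest possible delay is thus $e$, whatever the slack. At that delay the best ratio is $e-1$. At the other end of the curve, $a^\star(c)=1+\frac{1+o(1)}{2c}$, so spending a small fraction $\rho$ of extra samples buys a delay of about $1/(2\rho)$.

Finally, $a^\star(c)>1$ for all $c$. Every asymptotically optimal algorithm for linear BAI therefore has unbounded delay over instances. This includes those obtained by adding elimination as in [1].

## 5 Conclusion

We characterized how close one algorithm can come to all the optimal elimination times of a Gaussian linear bandit, and what this costs in sample complexity. Paced elimination approaches the optimal factor $e$ using only the projections that its elimination test already computes.

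Our efficient algorithms allow a constant factor in the number of survivors, and we do not know whether this is avoidable in polynomial time. We have not optimized the lower-order constants or evaluated the rule empirically. Extensions to other reward distributions are also left for future work.

## References

[1] A. Tirinzoni and R. Degenne. On elimination strategies for bandit fixed-confidence identification. NeurIPS, 2022.

[2] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[3] R. Degenne, W. M. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[4] R. Degenne, P. Ménard, X. Shang, and M. Valko. Gamification of pure exploration for linear bandits. ICML, 2020.

[5] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.

[6] T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.

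[7] Z. Lin, H. N. Nguyen, J. Xu, and I. Ruchkin. Finite-sample analysis of elimination in active hypothesis testing. arXiv:2605.01039, 2026.

[8] H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura, and M. Sugiyama. Good arm identification via bandit feedback. Machine Learning, 2019.

[9] Y. Xing and G. Fellouris. Active sequential signal detection with asynchronous decisions. arXiv:2604.04755, 2026.

[10] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

[11] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. Algorithmica, 2008.

[12] Lee et al. Optimal learning-augmented algorithm for online bidding. Preprint, 2026.

[13] Degryse et al. The Pareto frontier of randomized learning-augmented online bidding. Preprint, 2026.

[14] C. Stein and J. Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. Operations Research Letters, 1997.

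[15] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. Algorithmica, 2004.

[16] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS, 2001.

[17] R. A. Servedio. Smooth boosting and learning with malicious noise. JMLR, 2003.

[18] M. J. Neely. Stochastic Network Optimization with Application to Communication and Queueing Systems. Morgan & Claypool, 2010.

[19] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[20] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

# Appendix

We repeatedly use that $H_p(\cdot,\theta)$ is nondecreasing and homogeneous, that $V_N\preceq|N|V^\circ$, and that
$$\big|\sqrt{H_p(N,\theta)}-\sqrt{H_p(N,\theta')}\big|\le\|\theta-\theta'\|_{V_N}/\sqrt2.\tag{5}$$

## A Proofs of Section 2

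*Proof of Theorem 2.1.* We apply the change of measure of [20] on a net of each piece. Assume $\underline B>0$, since otherwise there is nothing to prove, and let $y=(\sqrt\ell-\sqrt z)^2$.

Fix $p$ and $\lambda\in\Lambda_p$. Under $\theta$, the log-likelihood ratio of $\theta$ against $\lambda$ at time $s$ is $I_s+M_s$. Here $I_s=\frac12\|\theta-\lambda\|_{V_s}^2$, and $\exp(xM_s-x^2I_s)$ is a martingale for each real $x$. Ville's inequality with $x=\sqrt{z/y}$ gives
$$\mathbb P_\theta(\exists s: I_s\le y,\ M_s\ge2\sqrt{yz})\le e^{-z}.$$
By a change of measure and $\delta$-correctness,
$$\mathbb P_\theta(\tau_p\le t,\ I_{\tau_p}\le y,\ M_{\tau_p}<2\sqrt{yz})\le\delta e^{y+2\sqrt{yz}}=e^{-z}.$$
Hence $\mathbb P_\theta(\tau_p\le t,\ I_{\tau_p}\le y)\le2e^{-z}$.

For each $p$, take a maximal $\sqrt{2/t}$-separated subset, for the norm $\|\cdot\|_{V^\circ}$, of $\{\lambda\in\Lambda_p:\|\lambda-\theta\|_{V^\circ}\le\sqrt{2\ell}\}$. It has at most $(1+2\sqrt{t\ell})^d$ points. By a union bound, with probability at least $1-\alpha$ the event $\{\tau_p\le t,\ I_{\tau_p}\le y\}$ occurs for no $p$ and no point of its net.

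Now suppose that $\tau_p\le t$ and $H_p(N_{\tau_p}+N^\circ,\theta)<\underline B$. Some $\lambda\in\Lambda_p$ then satisfies
$$\|\theta-\lambda\|^2_{V_{\tau_p}}+\|\theta-\lambda\|^2_{V^\circ}<2\underline B\le2\ell.$$
Since $V_{\tau_p}\preceq tV^\circ$, the net point closest to $\lambda$ has $\sqrt{I_{\tau_p}}\le\sqrt{\underline B}+1=\sqrt y$. This is one of the excluded events, which proves the first claim.

Finally, if $\sigma_m\le t$, then $(N_{\sigma_m}+N^\circ)/\underline B$ is feasible in (1). Thus $\sigma_m+J\ge T_m\underline B$. ∎

## B Proofs of Section 3

### B.1 Concentration and gains

Let $S_t$ be the sum over $s\le t$ of $\phi_{k_s}$ times the noise of round $s$. Theorem 1 of [19] states that, with probability at least $1-\delta$, for all $t$,
$$\|S_t\|^2_{(V^\circ+V_t)^{-1}}\le2\ell+\log\frac{\det(V^\circ+V_t)}{\det V^\circ}.$$
For $t\ge t_\circ$, we have $\hat\theta_t-\theta=V_t^{-1}S_t$ and $V^\circ+V_t\preceq(1+1/\kappa)V_t$. The ratio of determinants is at most $(1+t)^d<t^{2d}$. This proves (2).

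For $p\in\mathcal P_{s-1}$, let $C_{p,s}=\sum_{i=t_\circ+1}^sg_{p,i}^{k_i}$, with $C_{p,t_\circ}=0$. Note that $Q_{p,s}\le C_{p,s}$.

**Lemma B.1.** Suppose $E_t$ holds. Let $s>t_\circ$ with $\sqrt t\le s\le t$, and let $p\in\mathcal P_{s-1}$. Then:

- (a) $g_{p,s}^k\le B_s/\kappa$ for all $k$;
- (b) $\sum_kN^kg_{p,s}^k\ge H_p(N,\theta)$ for all $N\in\mathbb R_+^K$;
- (c) $C_{p,s}\le B_s$, and $C_{p,s}\le\varepsilon B_s/\nu$ if $\theta\in\Lambda_p$.

*Proof.* For $t_\circ<i\le s$, let $x_i^k=\|\phi_k\|_{V_{i-1}^{-1}}\le\kappa^{-1/2}$. Since $p$ is active, the Cauchy–Schwarz inequality gives
$$\sqrt{g_{p,s}^k}\le x_s^k\big(\sqrt{\beta_{s,\delta}}+\sqrt{8d\log s}\big)\le\sqrt{B_s/\kappa}.$$
This is (a).

Let $\lambda_{i-1}$ be the projection of $\theta$ on $\Lambda_p$ for $\|\cdot\|_{V_{i-1}}$, and let $f_i^k=\frac12(\phi_k^\top(\theta-\lambda_{i-1}))^2$. The identity minus the projection on a closed convex set is non-expansive. On $E_t$, since $t\le s^2$, it follows that
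$$\|(\hat\theta_{i-1}-\hat\lambda_{p,i-1})-(\theta-\lambda_{i-1})\|_{V_{i-1}}\le4\sqrt{d\log s}.$$
Therefore
$$g_{p,s}^k\ge f_s^k,\qquad \sqrt{g_{p,i}^k}\le\sqrt{f_i^k}+\sqrt{32d\log s}\;x_i^k.\tag{6}$$
The first inequality gives (b), because $\lambda_{s-1}\in\Lambda_p$.

For (c), take any $\lambda\in\Lambda_p$. The projection inequality and the Cauchy–Schwarz inequality give
$$\|\theta-\lambda\|^2_{V_i}\ge2H_p(N_{i-1},\theta)+\|\lambda-\lambda_{i-1}\|^2_{V_{i-1}}+(\phi_{k_i}^\top(\theta-\lambda))^2\ge2H_p(N_{i-1},\theta)+\frac{2f_i^{k_i}}{1+(x_i^{k_i})^2}.$$
Thus $f_i^{k_i}\le(1+1/\kappa)(H_p(N_i,\theta)-H_p(N_{i-1},\theta))$. We use this for $i<s$, and $f_s^{k_s}\le H_p(N_{s-1},\theta)/\kappa$ for the last term. With (5) and $p\in\mathcal P_{s-1}$, we get
$$\sum_{i=t_\circ+1}^sf_i^{k_i}\le(1+2/\kappa)H_p(N_{s-1},\theta)\le(1+\varepsilon)\big(\sqrt{\beta_{s,\delta}}+\sqrt{8d\log s}\big)^2\le\big((1+\varepsilon)\sqrt\ell+5d\log s\big)^2.$$
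Moreover,
$$\sum_i(x_i^{k_i})^2\le2\sum_i\log\big(1+(x_i^{k_i})^2\big)=2\log\frac{\det V_s}{\det V_{t_\circ}}\le2d\log s.$$
By (6) and Minkowski's inequality, $\sqrt{C_{p,s}}\le(1+\varepsilon)\sqrt\ell+13d\log s\le\sqrt{B_s}$. If $\theta\in\Lambda_p$, all the $f_i^k$ vanish, so $C_{p,s}\le64d^2\log^2s\le\varepsilon B_s/\nu$. ∎

### B.2 Proof of Theorem 3.1

We state the main step for a general pace, since it is used again in Appendix C.

**Lemma B.2.** Let $t>u\ge\max\{t_\circ,\sqrt t\}$ be integers. Suppose that for all $u<s\le t$,
$$\frac1\varepsilon\log\frac{B_s}{B_{s-1}}\le h_s\le\min\Big\{\frac1\kappa,\ \frac{e^{-6\varepsilon}}{T_mB_s}\Big\}.\tag{7}$$
Let $L=\sum_{u<s\le t}h_s$. Then, on $E_t$, we have $n_t\big((1-9\varepsilon)L-1\big)\le mL$.

*Proof.* We may assume $L\ge1$ and $n_t>m$. We bound from both sides the total debt forgiven by the truncation of credits at zero. Write
$$q_{p,s}=Q_{p,s}/B_s,\qquad w_{p,s}=e^{-\eta q_{p,s}},\qquad \bar g_{p,s}=g_{p,s}^{k_s}/B_s.$$

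**One piece, one round.** Let $u<s\le t$ and $p\in\mathcal P_{s-1}$. The credit update reads
$$q_{p,s}=q_{p,s-1}+\bar g_{p,s}-h_{p,s}+R_{p,s},\qquad h_{p,s}:=h_s+(1-B_{s-1}/B_s)\,q_{p,s-1}.\tag{8}$$
Here $R_{p,s}\ge0$ is the forgiven debt, and $R_{p,s}>0$ implies $w_{p,s}=1$.

Lemma B.1(c) gives $q_{p,s-1}\le1$, so $h_s\le h_{p,s}\le(1+\varepsilon)h_s$ by (7). By Lemma B.1(a), (7) and the choice of $\kappa$, the number $z=\eta(h_{p,s}-\bar g_{p,s})$ satisfies $|z|\le\varepsilon$. Hence $e^z\le1+z+\varepsilon|z|$, and
$$w_{p,s}+\eta R_{p,s}\le w_{p,s}e^{\eta R_{p,s}}=w_{p,s-1}e^z\le w_{p,s-1}\big(1+(1+3\varepsilon)\eta h_s-(1-\varepsilon)\eta\bar g_{p,s}\big).\tag{9}$$

**All pieces, one round.** Define
$$W_s=\sum_{p\in\mathcal P_s\cap\mathcal W}w_{p,s},\qquad R_s=\sum_{p\in\mathcal P_{s-1}\cap\mathcal W}R_{p,s},\qquad F_s=\sum_{p\in\mathcal P_{s-1}\setminus\mathcal W}\bar g_{p,s}.$$
Let $N$ attain (1). The score of $k_s$ is at least the average score under $N/T_m$. Since weights are at most one, Lemma B.1(b) and (7) yield
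$$\sum_{p\in\mathcal P_{s-1}\cap\mathcal W}w_{p,s-1}\bar g_{p,s}+F_s\ge\frac{(W_{s-1}-m)_+}{T_mB_s}\ge e^{6\varepsilon}h_s(W_{s-1}-m)_+.$$
We sum (9) over $\mathcal P_{s-1}\cap\mathcal W$ and use $(1-\varepsilon)e^{6\varepsilon}\ge1+4\varepsilon$ to obtain
$$W_s+\eta R_s\le(1-\varepsilon\eta h_s)W_{s-1}+\eta D_s,\qquad D_s:=(1+4\varepsilon)mh_s+F_s.\tag{10}$$

**Normalized gains.** Let $u\le s_0<s_1\le t$ and $p\in\mathcal P_{s_1-1}$. Suppose that $C_{p,s}\le\rho B_s$ on $[s_0,s_1]$. Summation by parts and (7) give
$$\frac{C_{p,s_0}}{B_{s_0}}+\sum_{s_0<s\le s_1}\bar g_{p,s}=\frac{C_{p,s_1}}{B_{s_1}}+\sum_{s_0<s\le s_1}C_{p,s-1}\Big(\frac1{B_{s-1}}-\frac1{B_s}\Big)\le\rho\Big(1+\varepsilon\sum_{s_0<s\le s_1}h_s\Big).\tag{11}$$
By Lemma B.1(c), this applies with $\rho=\varepsilon/\nu$ to each of the at most $\nu$ pieces containing $\theta$. Thus $\sum_{u<s\le t}F_s\le\varepsilon(1+\varepsilon L)$.

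**Upper bound on the forgiven debt.** Let $v$ be the first integer with $\sum_{u<s\le v}h_s\ge\varepsilon$. This sum is at most $2\varepsilon$, so $v<t$. Unrolling (10) up to $v$ gives
$$W_v\le Pe^{-\varepsilon^2\eta}+\eta\sum_{u<s\le v}D_s\le1+\eta\sum_{u<s\le v}D_s.$$
Summing (10) over $v<s\le t$ then gives
$$\sum_{v<s\le t}R_s\le\frac1\eta+\sum_{u<s\le t}D_s\le\varepsilon^2+(1+4\varepsilon)mL+\varepsilon(1+\varepsilon L)\le mL+6\varepsilon n_tL.\tag{12}$$
The last step uses $n_t\ge\max\{m,1\}$ and $L\ge1$.

**Lower bound on the forgiven debt.** Let $p\in\mathcal P_t\cap\mathcal W$ and $L'=\sum_{v<s\le t}h_s\ge L-2\varepsilon$. We sum (8) and apply (11) with $\rho=1$:
$$\sum_{v<s\le t}R_{p,s}\ge L'-q_{p,v}-\sum_{v<s\le t}\bar g_{p,s}\ge(1-\varepsilon)L'-1\ge(1-3\varepsilon)L-1.$$
There are $n_t$ such pieces. Comparing with (12) proves the lemma. ∎

*Proof of Theorem 3.1.* Let $t$ satisfy (4) and set $u=\lceil e^{6\varepsilon}t/c\rceil$. Since $t/c\ge t_\circ\ge1/\varepsilon$, we have $u\le e^{7\varepsilon}t/c$. Hence $\sum_{u<s\le t}h_s=\log(t/u)\ge L$.

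By (4), $u\ge\max\{t_\circ,\sqrt t,e^{6\varepsilon}T_mB_t\}$. Since $h_s\le1/u$ for $s>u$, the right inequality in (7) holds. The left one holds because the derivative of $\log B_s$ with respect to $\log s$ is at most $2/(\log s+2/\varepsilon)\le\varepsilon$. Lemma B.2 now gives $n_t\le\gamma m$ on $E_t$.

The ratio $B_t/t$ is decreasing, so (4) holds for all $t\ge\bar t_m$. Therefore
$$\mathbb E_\theta[\sigma_{\gamma m}]\le\bar t_m+\sum_{t\ge\bar t_m}t^{-2}\le\bar t_m+1.$$
As $\delta\to0$, we have $\bar t_m/\ell\to(1+\varepsilon)^2cT_m$.

To remove the factor $(1+\varepsilon)^2$ from the delay, we check that the asymptotic analysis has room to spare. Fix $\varepsilon$, and let $\delta\to0$ with $t$ of order $\ell$. The proof of Lemma B.1(c) shows that $C_{p,s}\le\rho B_s$ on $[\sqrt t,t]$, with
$$\rho=\frac{(1+2/\kappa)(1+1/\kappa)}{(1+\varepsilon)^2}+o(1)\le1-\tfrac32\varepsilon,$$
because $1/\kappa\le\varepsilon^3/2$ and $\varepsilon\le1/10$. In the last step of Lemma B.2, (11) can be used with this $\rho$ in place of 1. For a window of total pace $\tilde L\ge1$, the conclusion becomes $n_t\big((1-9\varepsilon)\tilde L-\rho\big)\le m\tilde L$. The slack $\gamma$ is therefore reached as soon as $\tilde L\ge(1-\frac32\varepsilon)L$, a quantity larger than 1.

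Take $t=\lceil cT_m\ell\rceil$ and $u=\lceil e^{6\varepsilon}T_mB_t\rceil$. For small $\delta$, (7) holds and
$$\tilde L=\log(t/u)\ge L+\varepsilon-2\log(1+\varepsilon)-o(1)\ge(1-\tfrac32\varepsilon)L.$$
So $\mathbb P_\theta(\sigma_{\gamma m}>t)\le t^{-2}$, and $\mathbb E_\theta[\sigma_{\gamma m}]\le t+\bar t_m/t^2+1=(c+o(1))T_m\ell$. ∎

### B.3 Proofs of Proposition 3.2 and Corollary 3.3

*Proof of Proposition 3.2.* For each $i$, use a copy of Algorithm 1 on $\mathcal P(i)$, with its own samples, confidence $\delta/|\mathcal I|$ and $\nu=|\mathcal P(i)|$. A copy is created when it is first needed. If $t$ is a perfect square, pull the next arm of the base list, cyclically, and update a separate least-squares estimate $\tilde\theta$. Otherwise, advance the copy $i^\star(\tilde\theta)$ by one round. A union bound gives $\delta$-correctness.

If $i^\star$ is constant around $\theta$, the probability that $i^\star(\tilde\theta)\ne i^\star(\theta)$ at time $t$ is $e^{-\Omega(\sqrt t)}$. The number $X$ of rounds spent on wrong copies therefore has an expectation bounded independently of $\delta$. If the right copy performs its $\sigma$-th round at time $t$, then $t\le\sigma+X+\sqrt t$. Hence $t\le\sigma+X+\sqrt{\sigma+X}+1$. Theorem 3.1 and Jensen's inequality conclude the proof. ∎

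*Proof of Corollary 3.3.* Apply Proposition 3.2 with $i^\star$ equal to the ranking of the arms. Choose an integer $D\ge\gamma+1$, and list the piece of the $j$-th worst arm $D^{K-j}$ times. Identical pieces share their projections and credits, and are eliminated together.

The suboptimal arms other than the $j$ worst account for $m<D^{K-j}/(D-1)$ pieces. Thus $T_m$ is at most the minimum in the statement. Since $\gamma m<D^{K-j}$, none of the $j$ worst arms is active at time $\sigma_{\gamma m}$. ∎

## C Proofs of Section 4

### C.1 A one-dimensional problem

A *profile* is a nondecreasing function $G:\mathbb R\to[0,1]$ equal to 1 on $[0,\infty)$. Let $A(x)=\int_{-\infty}^xG$. The profile is *$c$-admissible* if $A(x+1)\le cG(x)$ for all $x<0$.

**Lemma C.1.** A $c$-admissible profile exists if and only if $c\ge e$. Every such profile satisfies $A>0$, $G\le4cA$ and $A(1)\ge a^\star(c)$. For $c\ge e$, one of them satisfies $A(1)=a^\star(c)$ and $G(x)\le e^x$.

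*Proof.* Let $G$ be $c$-admissible. By monotonicity, $G(x)\le2A(x+\frac12)$. Hence $A(y+\frac12)\le2cA(y)$ for $y<\frac12$. It follows that $A>0$ everywhere, and that $u_j:=\inf_{x<-j}A(x+1)/A(x)$ lies in $[1,4c^2]$ for all $j\ge0$. For $x<-j-1$,
$$\log\frac{A(x+1)}{A(x)}=\int_x^{x+1}\frac GA\ge\frac{u_j}c.$$
Thus $u_{j+1}\ge e^{u_j/c}\ge(e/c)u_j$. Since $(u_j)$ is bounded, $c\ge e$. The inequalities above give $G(y)\le4cA(y)$ for $y<\frac12$. For $y\ge\frac12$, this follows from $A(y)\ge\frac12$.

Let $r\le1$ solve $e^r/r=c$, and set
$$Y(x)=e^{-rx}A(x),\qquad \Psi(x)=Y(x)-r\int_x^{x+1}Y.$$
Almost everywhere on $(-\infty,0)$, we have $\Psi'(x)=e^{-rx}(G(x)-A(x+1)/c)\ge0$. For every $j$, this gives
$$j\Psi(0)\ge\int_{-j}^0\Psi\ge\int_{-j}^0Y-r\int_{-j}^1Y\ge-\int_0^1Y.$$
So $\Psi(0)\ge0$. Integration by parts shows that $\Psi(0)=e^{-r}(A(1)-a^\star(c))$, which proves the lower bound.

Conversely, let $c\ge e$. Start from $G_0=\mathbf 1_{[0,\infty)}$, and define $G_{j+1}(x)=A_j(x+1)/c$ for $x<0$. By induction, these are profiles, they increase with $j$, and $G_j(x)\le e^x$. Their limit $G$ satisfies $A(x+1)=cG(x)$ for $x<0$, so $\Psi$ is constant on $(-\infty,0]$.

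If $c>e$, then $r<1$ and $Y(x)\le e^{(1-r)x}\to0$ as $x\to-\infty$. Thus $\Psi(0)=0$, that is, $A(1)=a^\star(c)$. These profiles increase as $c$ decreases, and the case $c=e$ follows by monotone convergence. ∎

### C.2 Proof of Theorem 4.1, part 2

**The instances.** Fix an integer $M\ge2$ and let $s_j=j/M$ for $0\le j\le M$. Choose disjoint finite sets $U_1,\dots,U_M$ such that $|U_j|>\gamma m_j$, where $m_j=\sum_{i>j}|U_i|$. The coordinates are indexed by $0$ and by the elements of these sets. There are three kinds of arms:

- the zero vector;
- a *target* $-\mathbf e_v$ for each $v\in\bigcup_jU_j$, to which we assign level $M$;
- for each $j\in[M]$, the *probes* of level $j$, namely $-\mathbf e_0+s_j^{-1/2}\sum_{v\in U_1\cup\dots\cup U_j}\pm\mathbf e_v$ with all choices of signs.

Set $\theta_v=\sqrt2$ for $v\ne0$. Take $\theta_0$ so large that all probes have negative means, both under $\theta$ and under each $\theta-\sqrt2\,\mathbf e_v$, and that $\sum_{\text{probes }k}2/(\phi_k^\top\theta)^2\le1/M$. The zero vector is then the unique best arm.

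The piece of arm $k$ lies in $\{\lambda:\phi_k^\top\lambda\ge0\}$. So an allocation of total mass $1/M$ gives information at least 1 against all probes. Mass $s_j$ spread uniformly on the probes of level $j$ has a diagonal design matrix, with entry 1 on $U_1\cup\dots\cup U_j$. It gives information at least 1 against those targets. Therefore
$$T_{m_j}\le s_j+1/M.\tag{13}$$
On the other hand, the piece of a target $v\in U_j$ contains $\theta-\sqrt2\,\mathbf e_v$. Writing $N^{(i)}$ for the mass that $N$ puts on level $i$, we get
$$H_v(N,\theta)\le\sum_{i\ge j}N^{(i)}/s_i.\tag{14}$$
Both bounds also hold for the half-space pieces of [1].

**From an algorithm to a profile.** Suppose that, for every $M$, some family has ratio $a$ and delay $c$ with slack $\gamma$ at this instance. We show that $c\ge e$ and $a\ge a^\star(c)$.

The times $\varsigma_j=\sigma_{\gamma m_j}$ are nondecreasing in $j$, and $\varsigma_M=\sigma_0$ has expectation $O(\ell)$. Along a suitable sequence $\delta\to0$, all the limits
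$$z_{i,j}=\lim\mathbb E_\theta\big[N^{(i)}_{\varsigma_j}\big]/(s_i\ell)$$
exist. They are nondecreasing in $j$.

Since $|U_j|>\gamma m_j$, some target of $U_j$ is eliminated by time $\varsigma_j$. By Markov's inequality, $\sigma_0\le\ell^2$ with probability $1-o(1)$. Theorem 2.1 with $t=\lceil\ell^2\rceil$ and $\alpha=1/\ell$, together with (14), gives the first inequality below. The other two follow from (13):
$$\sum_{i\ge j}z_{i,j}\ge1,\qquad \sum_is_iz_{i,j}\le c(s_j+1/M),\qquad \sum_is_iz_{i,M}\le a(1+1/M).\tag{15}$$

Let $x_j=-\sum_{j\le i<M}z_{i,i}$, so that $x_M=0$. Define a profile $G_M$ equal to $0$ before $x_1$, to $s_j$ on $[x_j,x_{j+1})$ for $j<M$, and to 1 on $[0,\infty)$. Let $A_M$ be its integral. First,
$$A_M(x_j)=\sum_{i<j}s_iz_{i,i}\le\sum_{i<j}s_iz_{i,j}.$$
Second, $\int_{x_j}^{x_j+1}G_M$ is the minimum of $\sum_{i\ge j}s_iy_i$ over vectors $y\ge0$ with $\sum_{i\ge j}y_i\ge1$ and $y_i\le z_{i,i}$ for $i<M$, as the minimum fills the cheapest levels first. The vector $(z_{i,j})_{i\ge j}$ is feasible. Adding the two bounds gives $A_M(x_j+1)\le\sum_is_iz_{i,j}$.

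For each $x<0$, there is a $j$ with $x<x_j$ and $G_M(x)=s_{j-1}$. So (15) yields
$$A_M(x+1)\le c\,(G_M(x)+2/M)\quad\text{for all }x<0,\qquad A_M(1)\le a(1+1/M).$$
By Helly's theorem, a subsequence of $(G_M)$ converges pointwise to a profile $G$. By Fatou's lemma, $G$ is $c$-admissible and $A(1)\le a$. Lemma C.1 concludes the proof. ∎

### C.3 Proof of Theorem 4.1, parts 1 and 3

Let $G$ be the optimal profile of Lemma C.1. For $y\in(0,1]$, let $x_y=\inf\{x:G(x)\ge y\}\in[\log y,0]$. Letting $x\uparrow x_y$ in the admissibility condition shows that
$$A(x_y+1)\le\min\{cy,\ a^\star(c)\}.\tag{16}$$
Both algorithms have three phases, and they differ only in the second one. It suffices to define them for small $\delta$. Asymptotic notation below may depend on the instance.

**First phase.** Play the base list $\lceil\sqrt\ell\rceil$ times, obtaining an estimate $\tilde\theta$. Let $\tilde{\mathcal W}$ be the set of pieces at $V^\circ$-distance more than $\ell^{-1/5}$ from $\tilde\theta$. Define $\tilde T_m$, and a minimizer $\tilde N_m$, by (1) with $\tilde\theta$ and $\tilde{\mathcal W}$. Both are zero for $m\ge|\tilde{\mathcal W}|$.

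With probability $1-O(1/\ell)$, we have $\|\tilde\theta-\theta\|_{V^\circ}\le\ell^{-1/5}$. On this event, $\tilde{\mathcal W}=\mathcal W$ for small $\delta$. By (5), we then have $\tilde T_m=(1+O(\ell^{-1/5}))T_m$, and $H_p(\tilde N_m,\theta)\ge1-O(\ell^{-1/5})$ for all but $m$ wrong pieces.

**Third phase.** The second phase, described below, uses confidence $\delta/2$ and is skipped unless $0<\tilde T_0\le\log\ell$. It always lasts $O(\ell\log\ell)$ rounds. Afterwards, run Algorithm 1 with fresh samples, confidence $\delta/2$ and $\nu=P$. A piece is eliminated as soon as either phase eliminates it, so the whole algorithm is $\delta$-correct.

The third phase eliminates all wrong pieces in expected time $O(\ell)$, independently of the past. Events of probability $O(1/\ell)$ in the first two phases therefore contribute $o(\ell)$ to each $\mathbb E_\theta[\sigma_x]$. We discard such events from now on.

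**Second phase for part 1.** Draw $Z$ uniformly in $[0,1)$. For $j=-\lceil\log\ell\rceil,\dots,0$, let $m(j)$ be the smallest $m$ with $\tilde T_m\le G(j+Z)\tilde T_0$. Pull each arm $k$ exactly $\lceil(1+\ell^{-1/8})\,\ell\,\tilde N_{m(j)}^k\rceil$ times. Since $\sum_{j\le0}G(j+Z)\le3$, the phase has the announced length.

Apply test (3) throughout, using all samples so far and $\kappa=\lceil\sqrt\ell\rceil$. Its threshold is $\ell+O(\sqrt\ell)$. By (2), with probability $1-1/\ell$ we have $\|\hat\theta_t-\theta\|^2_{V_t}=O(\log\ell)$ during the whole phase. After step $j$, all but $m(j)$ wrong pieces have information at least $(1+\ell^{-1/8}/2)\ell$. By (5), they have been eliminated.

Fix $m$ and let $y=\tilde T_m/\tilde T_0$. For small $\delta$, almost surely some step $j$ satisfies $j+Z\in(x_y,x_y+1)$, and then $m(j)\le m$. The sum of $G(i+Z)$ over the steps $i\le j$ has expectation at most $A(x_y+1)$ with respect to $Z$. Rounding and the first phase cost $o(\ell)$ samples. By (16),
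$$\mathbb E_\theta[\sigma_m]\le(1+o(1))\,\ell\,\min\{cT_m,\ a^\star(c)T_0\}.$$
This proves part 1.

**Second phase for part 3.** Fix $L>1$ and $\varepsilon\in(0,1/10]$ with $(1-9\varepsilon)L>1$ and $e^{9\varepsilon+4c(L-1)}\le1+\xi$. Admissibility and $A>0$ imply $G>0$, so $A$ is invertible. Let $S=e^{9\varepsilon}\tilde T_0\ell$ and $X(s)=A^{-1}(s/S)$. Run Algorithm 1 with fresh samples and $\nu=P$ for $\lceil SA(L+1)\rceil$ rounds, using the pace $h_s=X(s)-X(s-1)$. Only $\tilde T_0$ has to be computed.

Fix $m$ and let $y=T_m/T_0$. Let $u=\lfloor SA(x_y)\rfloor+1$, and let $t$ be the first integer with $X(t)\ge X(u)+L$. Both are of order $\ell$, and $t$ falls within the phase for small $\delta$. For $u<s\le t$,
$$\frac1S\le h_s\le\frac1{yS},\qquad B_s=\big((1+\varepsilon)^2+o(1)\big)\ell,\qquad \log\frac{B_s}{B_{s-1}}=O(\ell^{-3/2}).$$
Hence (7) holds for small $\delta$. By Lemma B.2, with probability $1-O(\ell^{-2})$ we have $n_t\le\gamma m$, where $\gamma=1/(1-9\varepsilon-1/L)$.

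Finally, $A'=G\le4cA$ gives $A(x_y+L)\le e^{4c(L-1)}A(x_y+1)$. With (16),
$$t=(1+o(1))\,SA(x_y+L)\le(1+\xi+o(1))\,\ell\,\min\{cT_m,\ a^\star(c)T_0\}.$$
This proves part 3. ∎
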